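\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator*{\argmin}{argmin}

\title{How much target data is needed under random, dense distributional shifts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random, dense shift model of Jeong and Rothenh\"ausler, each source distribution arises from a fixed target by randomly reweighting $m$ bins. The best weights for pooling the sources are learned by matching $L$ test functions to $n_0$ unlabeled target observations, and the analysis takes $n_0\gg m$. We determine how small $n_0$ can be. We consider a fixed number of large source samples and nondegenerate perturbations with bounded fourth moments, with $m$ known up to a constant factor. The outcome is bounded, the covariate has $L\to\infty$ categories of probability $O(1/L)$, and both are asymptotically determined by the bin. Then the target mean can be estimated as accurately as with the oracle weights if and only if $L(n_0+L)\gg m$. Valid confidence intervals of oracle length exist if and only if $Ln_0(n_0+L)\gg m^2$. In particular, once $L\gg\sqrt m$, the optimal weights can be learned with no target data at all. We also find the minimax rate for estimating the weights. The lower bounds apply to all procedures, and the upper bounds extend to more general test functions.
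\end{abstract}

\section{Introduction}

An analyst often has large datasets from several populations and very little data from the population of interest. A newly opened hospital, for instance, may have access to years of records from other hospitals, but only to the intake forms of its own first patients. The analyst must then decide how much to rely on each source, and how much to trust the pooled answer.

\citet{jr2024} give a method for both tasks when shifts are random and dense. In their model the target is cut into $m$ equally likely bins, and each source multiplies the bin probabilities by random weights with covariance $\Sigma^W$ across sources. Pooling the sources with weights $\beta$ gives an error proportional to $\beta\tp\Sigma^W\beta/m$. They estimate the best weights $\beta^*$ by regressing the target means of $L$ test functions on the source means, and they calibrate confidence intervals with the residuals.

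Their analysis neglects the sampling error of the target means, which requires $n_0\gg m$ target observations. This is demanding: the weaker the shift, the more target data are required. It may also seem unavoidable, since with $n_0\ll m$ the shift of each test function is buried in sampling noise. We show that far fewer observations suffice, and we prove matching lower bounds.

\subsection{Summary of contributions}

Our results concern a fixed number of sources and a non-random target. We assume bounded fourth moments and a nondegenerate $\Sigma^W$. The $L=O(m)$ test functions must be suitably normalized and must vary between bins. The lower bounds are for a covariate with $L$ categories and for $m$ known up to a constant factor. Section~\ref{sec:model} gives the precise conditions.

First, we show that the minimax squared error for $\beta^*$ is of order
\[
\min\Big\{1,\ \frac1L+\frac{m}{L(n_0+L)}\Big\}.
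\]
Thus $L$ test functions are worth $L$ additional target observations. When $L\gg\sqrt m$, the sources alone reveal how they should be pooled.

Second, for $L\to\infty$ and large source samples, we show that the mean of a bounded outcome can be estimated as accurately as with $\beta^*$ if and only if $L(n_0+L)/m\to\infty$. The lower bound covers all estimators, whether or not they weight the sources.

Third, under the same conditions, we show that inference has a different threshold. Valid intervals of oracle length exist if and only if $Ln_0(n_0+L)/m^2\to\infty$. Below this threshold, no valid interval stays within a constant factor of the oracle length. Table~\ref{tab} displays both thresholds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Number of test functions & Oracle accuracy & Intervals of oracle length\\
\midrule
$1\ll L\lesssim m^{1/2}$ & $n_0\gg m/L$ & $n_0\gg m/\sqrt L$\\
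$m^{1/2}\ll L\lesssim m^{2/3}$ & no target data needed & $n_0\gg m/\sqrt L$\\
$m^{2/3}\lesssim L\lesssim m$ & no target data needed & $n_0\gg (m/L)^2$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient target sample sizes for a covariate with $L$ categories, under the conditions of Theorems~\ref{thm:est} and~\ref{thm:ci}. The original analysis takes $n_0\gg m$.}
\label{tab}
\end{table}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the three theorems. Section~\ref{sec:fixed} gives an example in which the target is fixed, $m$ is entirely unknown, and weighted empirical risk minimization matches the oracle without target data. Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\subsection{Related work}

The random perturbation model is due to \citet{jr2022}. Its multi-source form, the oracle weights and the regression on test functions are due to \citet{jr2024}. Later work lets sampling error and distributional error be comparable. \citet{jin2026} and \citet{zhang2026} use target covariates or summaries to adjust a single source, with $n_0$ proportional to $m$, and the latter prove optimality among linear adjustments. \citet{jeong2025} learn weights for a future period from past periods, using stationarity in time. We are not aware of earlier lower bounds on the target sample size in this model.

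Without target data, our estimator selects the mixture of sources with the least energy. This principle is well known in signal processing. It underlies minimum power beamforming \citep{capon1969} and the internal linear combination of microwave sky maps \citep{bennett2003,vio2008}, where chance correlation between signal and noise is a recognized source of error. \citet{cheng2026} give local minimax bounds for learning beamformer weights. We use the principle with the unknown target distribution in the role of the signal, and show that it reaches the optimal threshold. \citet{chakraborty2026} study the cost of adapting to unknown source quality when the biases are deterministic.

The scale $m/\sqrt L$ in Table~\ref{tab} is that of testing uniformity on $L$ categories at $\chi^2$-distance $L/m$ \citep{paninski2008}. Limits on adaptive confidence intervals are commonly derived from such testing problems \citep{low1997}. Our proofs use the $\chi^2$ method for mixtures \citep{ingster2003}, and a discrete form of the integration by parts behind the van Trees inequality \citep{gill1995}. The distributional central limit theorem (CLT) alone does not give these lower bounds, because a procedure may use non-Gaussian features of the perturbations. We therefore work with exact likelihoods.

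\section{Distributional uncertainty with many test functions}\label{sec:model}

We recall the model of \citet{jr2024}. Under the target $\PP^0$, the data point is $D=(X,Y)=h(U)$, where $U$ is uniform on $[0,1]$ and $h$ is measurable. Let $J=\lceil mU\rceil$ be the bin of $U$. Let $W_1,\dots,W_m$ be i.i.d.\ vectors in $(0,\infty)^K$ with mean $\one$ and covariance $\Sigma^W$, where $K\ge2$ is fixed. Source $k$ is
\[
\PP^k=\frac1m\sum_{j=1}^m\frac{W_j^k}{\bar W^k}\,\PP^0(\,\cdot\mid J=j),\qquad \bar W^k=\frac1m\sum_{j=1}^mW_j^k .
\]
Given the weights, we observe $n_k$ independent draws of $D$ from each $\PP^k$. Independently, we observe $n_0\ge0$ draws $X_{01},\dots,X_{0n_0}$ of the covariate under $\PP^0$. An \emph{instance} consists of $m$, $h$ and the law of the weights. All three are unknown.

For fixed $h$, a fixed weight law and a square-integrable $f$, the distributional CLT \citep[Theorem~1]{jr2024} states that the source sample means satisfy
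\begin{equation}\label{eq:clt}
\sqrt m\,\big(\hat\EE^k[f]-\EE^0[f]\big)_{k=1}^K\xrightarrow{d}N\big(0,\Var_{\PP^0}(f)\,\Sigma^W\big)
\end{equation}
as $m\to\infty$ and $n_k/m\to\infty$. With $\mathcal B$ the probability simplex in $\mathbb R^K$, the oracle weights and their variance factor are
\[
\beta^*=\argmin_{\beta\in\mathcal B}\beta\tp\Sigma^W\beta,\qquad \sigma_*^2={\beta^*}\tp\Sigma^W\beta^* .
\]

Let $\phi(X)\in\mathbb R^L$ be a vector of known, non-random test functions, and let $M$ denote the order of magnitude of $m$. We assume throughout that $2\le L\le M\le\min(n_1,\dots,n_K)$. Put $\mu=\EE^0[\phi]$ and $G=\Var_{\PP^0}(\EE^0[\phi\mid J])$. For $\kappa\ge1$, let $\mathcal C_\kappa$ be the class of instances such that
\begin{enumerate}
\item[(A1)] $M\le m\le\kappa M$;
\item[(A2)] $E[(W_1^k)^4]\le\kappa$ for all $k$, and $\Sigma^W\succeq I/\kappa$;
\item[(A3)] $\EE^0[\phi\phi\tp]\preceq\kappa I$, and $\|\phi\|^2\le\kappa L$ everywhere;
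\item[(A4)] $\tr G\ge L/\kappa$.
\end{enumerate}
Condition (A3) implies $\|\mu\|^2\le\kappa$. It holds for a uniformly bounded orthonormal system, such as a Fourier basis, whenever $X$ has a bounded density. Condition (A4) says that a fixed share of the variance of the test functions is exposed to the shift.

In the \emph{categorical design}, $X\in\{1,\dots,L\}$ and $\phi_\ell=\sqrt L\,1\{X=\ell\}$. Up to scaling, these are the test functions that \citet{jr2024} build from occupation codes. Here (A3) says that no category has probability above $\kappa/L$.

In asymptotic statements, $M$ runs through an increasing sequence, on which $L$, $\phi$ and the sample sizes may depend. A sequence of instances is \emph{regular} if, for some fixed $\kappa$, its members lie in $\mathcal C_\kappa$ and satisfy $|Y|\le1$, $\Var_{\PP^0}(Y)\ge1/\kappa$, and
\[
\EE^0[\Var(Y\mid J)]\to0,\qquad L^{-1}\tr\EE^0[\Var(\phi\mid J)]\to0 .
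\]
These two limits are automatic for fixed $h$ and fixed $\phi$, which is the setting of \eqref{eq:clt}.

\paragraph{Notation.} The symbols $P$ and $E$ refer to all sources of randomness. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\kappa$ and may change between occurrences.

\section{Out-of-distribution generalization with little target data}\label{sec:main}

Split each source sample into two halves, as evenly as possible, and let $\hat\mu_1^k,\hat\mu_2^k$ be the means of $\phi$ on the halves. Define
\begin{equation}\label{eq:beta}
\tilde\mu^0=\frac1{n_0+L}\sum_{i=1}^{n_0}\phi(X_{0i}),\qquad
\hat\beta\in\argmin_{\beta\in\mathcal B}\Big\langle\sum_k\beta_k\hat\mu_1^k-\tilde\mu^0,\ \sum_k\beta_k\hat\mu_2^k-\tilde\mu^0\Big\rangle .
\end{equation}
This is the least squares criterion of \citet{jr2024} with two changes. The split removes the bias due to sampling noise in the sources. More importantly, the target sum is divided by $n_0+L$ instead of $n_0$. In the categorical design, this is equivalent to adding one pseudo-observation to each category. The estimator uses neither $M$ nor $\kappa$, and it is defined for $n_0=0$.

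\begin{theorem}[Minimax rate for the weights]\label{thm:beta}
Let $\rho=\min\big\{1,\frac1L+\frac{M}{L(n_0+L)}\big\}$.
\begin{enumerate}
\item[(a)] For every $\kappa$, we have $\sup_{\mathcal C_\kappa}E\|\hat\beta-\beta^*\|^2\le C\rho$.
\item[(b)] In the categorical design, if $\kappa$ exceeds an absolute constant, then every estimator $\tilde\beta$ has $\sup_{\mathcal C_\kappa}E\|\tilde\beta-\beta^*\|^2\ge c\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:beta}.

\begin{remark}[Why target data can be dropped]
Write the mixture mean $\sum_k\beta_k\EE^k[\phi]$ as $\mu+\delta_\beta$. With $n_0=0$, the criterion estimates $\|\mu\|^2+2\ip{\mu}{\delta_\beta}+\|\delta_\beta\|^2$. The first term is unknown but does not depend on $\beta$. The last term is close to $(\tr G/m)\,\beta\tp\Sigma^W\beta$, which is of order $L/m$. The middle term is the shift in one fixed direction, so it is of order $m^{-1/2}$ however large $L$ is. The last term dominates it when $L\gg\sqrt m$.
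\end{remark}

Failure to learn $\beta^*$ does not by itself exclude a good estimator of a target parameter. We now show that it does exclude one for the mean $\theta^0=\EE^0[Y]$, whose squared error is the excess risk under squared loss. Let
\[
\hat\theta=\sum_k\hat\beta_k\hat\EE^k[Y],\qquad \tau_*^2=\sigma_*^2\Var_{\PP^0}(Y)/m ,
\]
so that $\tau_*$ is the asymptotic standard error under the oracle weights.

\begin{theorem}[Threshold for oracle accuracy]\label{thm:est}
Let $L\to\infty$ and $n_k/M\to\infty$ for $k=1,\dots,K$.
\begin{enumerate}
\item[(a)] If $L(n_0+L)/M\to\infty$, then $(\hat\theta-\theta^0)/\tau_*\xrightarrow{d}N(0,1)$ along every regular sequence.
\item[(b)] In the categorical design, suppose that $L(n_0+L)/M$ is bounded. Then there are $A<\infty$ and $\eta>0$ such that every sequence of estimators $\tilde\theta$ satisfies, along some regular sequence,
\[
\liminf E\min\big\{A,(\tilde\theta-\theta^0)^2/\tau_*^2\big\}\ge1+\eta .
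\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:est}. Because the loss is truncated, part (b) rules out both the oracle's limit law and its mean squared error. A ratio that does not diverge is bounded along a subsequence, so the condition in (a) is necessary and sufficient.

\subsection{Inference for $\theta^0$}

An interval must also reflect the size of the remaining shift, including any perturbation that all sources share. Split the target sample into halves. Let $\tilde\mu_1^0$ be the shrunken mean in \eqref{eq:beta} computed from the first half, with $n_0$ replaced by the size of that half. Let $\hat\mu_2^0$ be the ordinary mean of $\phi$ on the second half. Define
\[
\hat\Psi=\Big\langle\sum_k\hat\beta_k\hat\mu_1^k-\tilde\mu_1^0,\ \sum_k\hat\beta_k\hat\mu_2^k-\hat\mu_2^0\Big\rangle,\qquad
\hat\tau^2=\frac{\max(\hat\Psi,0)}{\hat\EE^1[\|\phi\|^2]}\,\big(\hat\EE^1[Y^2]-\hat\EE^1[Y]^2\big).
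\]
Only one factor of $\hat\Psi$ is shrunk. This reduces the variance, while the other factor keeps the unknown $\|\mu\|^2$ out of the mean.

\begin{theorem}[Threshold for intervals of oracle length]\label{thm:ci}
Let $L\to\infty$ and $n_k/M\to\infty$ for $k=1,\dots,K$, and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $Ln_0(n_0+L)/M^2\to\infty$, then along every regular sequence $\hat\tau/\tau_*\to1$ in probability, and the coverage of $\hat\theta\pm z_{1-\alpha/2}\hat\tau$ tends to $1-\alpha$.
\item[(b)] In the categorical design, suppose that $Ln_0(n_0+L)/M^2$ is bounded. Then there is $\eta>0$ with the following property. If intervals $\mathcal I$ satisfy $\liminf P(\theta^0\in\mathcal I)\ge1-\alpha$ along every regular sequence, then for every $A<\infty$ there is a regular sequence along which
\[
\liminf P\big(\mathrm{length}(\mathcal I)>A\tau_*\big)\ge\eta .
\]
\end{enumerate}
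\end{theorem}

The proof is in Appendix~\ref{app:ci}. When $L$ is of order $M$, part (a) only requires $n_0\to\infty$, at any rate. By part (b), a bounded number of target observations never suffices.

\begin{remark}[More source data do not help]
All three lower bounds hold even for procedures that are given $\PP^1,\dots,\PP^K$ exactly. In the hard instances $Y$ is a known function of $X$, so the bounds also hold if the shift is known to be a covariate shift.
\end{remark}

\begin{remark}[Random targets]\label{rem:random}
\citet{jr2024} note that a CLT of the same form holds when the target is itself perturbed. The target sample sizes required in the two versions are nevertheless different. Take $L$ categories with $m/L$ bins each, and two sources with independent weights uniform on $\{1/2,3/2\}$. Let the target be either $\PP^1$ or $\PP^2$, so that the best weights are $(1,0)$ or $(0,1)$. The sources have the same law in both cases. Since $\PP^2(X=\ell)\ge1/(3L)$, the Kullback--Leibler divergence between the two experiments is at most
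\[
3Ln_0\,E\sum_\ell\big(\PP^1(X=\ell)-\PP^2(X=\ell)\big)^2=O(Ln_0/m).
\]
Thus the weights cannot be learned when $n_0\ll m/L$, even if $L\gg\sqrt m$.
\end{remark}

\section{A fixed target and no target data}\label{sec:fixed}

We now return to the original asymptotics, in which $h$ and the weight law do not change with $m$. Let $D$ take values in $[0,1)^d$, and let $\iota:[0,1)^d\to[0,1)$ interleave the binary digits of the coordinates. A standard way to write $D=h(U)$ is to take $h=\iota^{-1}\circ q$, where $q$ is the quantile function of $\iota(D)$. For $d=1$ this is the usual quantile transform.

For $L$ a power of two, let $\phi_\ell(D)=\sqrt L\,1\{(\ell-1)/L\le\iota(D)<\ell/L\}$. These are scaled indicators of dyadic boxes of volume $1/L$. They may involve $Y$, since they are never evaluated on the target. To choose $L$, let $f$ be the first coordinate of $D$ and put $\hat m=(\hat\EE^1[f]-\hat\EE^2[f])^{-2}$. Let $\hat\beta$ solve \eqref{eq:beta} with $n_0=0$, where $L$ is the smallest power of two that is at least $\max(2,\hat m^{3/4})$.

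For a loss $\mathcal L$, let $\hat\theta^\beta$ minimize $\sum_k\beta_k\hat\EE^k[\mathcal L(\theta,D)]$, and let $\theta^0$ now be an interior minimizer of $\EE^0[\mathcal L(\theta,D)]$. We use the regularity conditions of \citet[Lemma~1]{jr2024}, in the following form. Near $\theta^0$, the loss is three times continuously differentiable, and its third derivatives have a square-integrable envelope. Its gradient and Hessian at $\theta^0$ are square-integrable, and the expected Hessian is nonsingular. The estimators $\hat\theta^{\hat\beta}$ and $\hat\theta^{\beta^*}$ are consistent.

\begin{corollary}[Oracle weighting from the sources alone]\label{cor}
Let $\PP^0$ have a bounded density on $[0,1)^d$, with $h$ as above. Let the weights have finite fourth moments and nonsingular $\Sigma^W$. If $m\to\infty$ and $n_k/m\to\infty$ for $k=1,\dots,K$, then $\hat\beta-\beta^*=O_P(m^{-1/4})$. Under the regularity conditions above,
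\[
\hat\theta^{\hat\beta}-\hat\theta^{\beta^*}=o_P(m^{-1/2}).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The density need not be smooth, and the sources may be correlated.

\section{Discussion}\label{sec:disc}

Under random, dense shifts around a fixed target, target data serve two purposes, at different costs. For choosing the source weights, many test functions can replace them entirely. For quantifying uncertainty they remain necessary, because the sources cannot reveal a perturbation that they all share. As soon as $L\to\infty$, both tasks can be done with $n_0\ll m$.

Remark~\ref{rem:random} shows that treating the target as the unperturbed distribution is a substantive assumption, although it does not change the form of the CLT. Weights learned from the sources alone aim at the common parent of the sources. They are not appropriate for a target that shares its own perturbation with one particular source.

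Our benchmark is the oracle-weighted estimator, and we do not claim that it is unbeatable above the threshold. For example, regression adjustment can improve on it when $n_0$ is of order $m$ \citep{jin2026}. We have not determined the sharp constants at the thresholds, the dependence on a growing $K$, or the thresholds for very unequal category probabilities.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:beta}}\label{app:beta}

\subsection{Auxiliary lemma for the upper bound}

Put $d_i^k=\hat\mu_i^k-\mu$ and $\gamma=\tr G/m$, so that $\gamma\ge cL/M$. Let $\Omega$ be the event that $|\bar W^k-1|\le1/2$ for all $k$. By Chebyshev's inequality, $P(\Omega^c)\le C/M$.

\begin{lemma}\label{lem:gram}
On $\mathcal C_\kappa$, for all sources $k,l$, both halves $i$ and every fixed $v\in\mathbb R^L$,
\[
E\Big[1_\Omega\big(\ip{d_1^k}{d_2^l}-\gamma\Sigma^W_{kl}\big)^2\Big]\le\frac{CL}{M^2},\qquad
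E\big[1_\Omega\ip{d_i^k}{v}^2\big]\le\frac{C\|v\|^2}M .
\]
\end{lemma}

\begin{proof}
Let $a_j=\EE^0[\phi\mid J=j]-\mu$, $H_j=\EE^0[\phi\phi\tp\mid J=j]$ and $H=m^{-1}\sum_jH_j$. Then $\sum_ja_j=0$ and $G=m^{-1}\sum_ja_ja_j\tp$. By (A3), we have $G\preceq H\preceq\kappa I$, $\|a_j\|^2\le4\kappa L$ and $\|H_j\|_F\le\kappa L$. With $w_j=W_j-\one$, set
\[
\delta^k=\frac1m\sum_jw_j^ka_j,\qquad \Gamma^k=H+\frac1m\sum_jw_j^kH_j .
\]
Then $d_i^k=\delta^k/\bar W^k+e_i^k$, where the sampling errors $e_i^k$ are independent and centered given the weights. Each half has at least $M/3$ observations, and $\EE^k[\phi\phi\tp]=\Gamma^k/\bar W^k$. Hence on $\Omega$ the conditional covariance of $e_i^k$ is at most $6\Gamma^k/M$.

Independence across bins gives $E\ip{\delta^k}{\delta^l}=\gamma\Sigma^W_{kl}$. Using (A2) and $L\le M$, it also gives
\begin{align*}
\Var\ip{\delta^k}{\delta^l}&\le\frac C{m^4}\sum_{j,j'}\ip{a_j}{a_{j'}}^2=\frac{C\tr(G^2)}{m^2}\le\frac{CL}{M^2},\\
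E\ip{\delta^k}{\Gamma^l\delta^k}&=\frac{\Sigma^W_{kk}\tr(GH)}m+\frac{E[(w_1^k)^2w_1^l]}{m^3}\sum_ja_j\tp H_ja_j\le\frac{CL}M,\\
E\tr(\Gamma^k\Gamma^l)&=\tr(H^2)+\frac{\Sigma^W_{kl}}{m^2}\sum_j\|H_j\|_F^2\le CL .
\end{align*}
Expand $\ip{d_1^k}{d_2^l}$ into four terms. By the second and third lines, each term that contains a sampling error has second moment at most $CL/M^2$ on $\Omega$. The remaining term is $\ip{\delta^k}{\delta^l}/(\bar W^k\bar W^l)$. By the first line, its mean squared distance from $\gamma\Sigma^W_{kl}$ on $\Omega$ is at most $CL/M^2+C\gamma^2/M\le CL/M^2$. This proves the first bound. The second follows from $E\ip{\delta^k}v^2=\Sigma^W_{kk}\,v\tp Gv/m$ and $E\Gamma^k=H$.
\end{proof}

\subsection{Proof of the upper bound}

Let $b=\mu-\tilde\mu^0$, which is independent of the sources. By (A3),
\begin{equation}\label{eq:shrink}
E\|b\|^2=\frac{L^2\|\mu\|^2+n_0\tr\Var_{\PP^0}(\phi)}{(n_0+L)^2}\le\frac{\kappa L}{n_0+L}.
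\end{equation}
On $\mathcal B$, the criterion in \eqref{eq:beta} equals $\gamma\,\beta\tp(\Sigma^W+R)\beta+\|b\|^2$, where
\[
\gamma R_{kl}=\ip{d_1^k}{d_2^l}-\gamma\Sigma^W_{kl}+\ip{d_1^k+d_2^l}{b}.
\]
Lemma~\ref{lem:gram} and \eqref{eq:shrink} give $E[1_\Omega\|R\|^2]\le C/L+CM/(L(n_0+L))$. By strong convexity and the optimality of $\beta^*$ and $\hat\beta$,
\[
\kappa^{-1}\|\hat\beta-\beta^*\|^2\le\hat\beta\tp\Sigma^W\hat\beta-\sigma_*^2\le{\beta^*}\tp R\beta^*-\hat\beta\tp R\hat\beta\le2\|R\|\,\|\hat\beta-\beta^*\| .
\]
So $\|\hat\beta-\beta^*\|\le2\kappa\|R\|$. Since also $\|\hat\beta-\beta^*\|^2\le2$ and $P(\Omega^c)\le C/L$, part (a) follows. \qed

\subsection{A prior on targets}\label{app:prior}

The following construction is used in all three lower bounds. Let $r=r_0\lceil M/L\rceil$, where the integer $r_0\ge16$ is an absolute constant fixed in Appendix~\ref{app:ci}. Put $y_\ell=(-1)^\ell$. Given integers $N_1,\dots,N_L\in[r,4r]$, take $m=\sum_\ell N_\ell$, and let $h$ map $N_\ell$ whole bins to the point $(X,Y)=(\ell,y_\ell)$.

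Then $M\le m\le8r_0M$, and all within-bin variances vanish. Each category has probability at most $4/(L+3)$. This gives (A3) and $\tr G=L(1-\sum_\ell\PP^0(X=\ell)^2)\ge L/5$. Each value of $Y$ has probability at least $1/12$. Therefore any sequence of such instances is regular, provided its weight laws satisfy (A2) with a fixed $\kappa$.

We draw the $N_\ell$ independently from the prior
\[
\pi(i)\propto\min(i-r,2r-i)^2,\qquad r\le i\le2r,
\]
which has mean $3r/2$.

We also replace the target sample by conditionally independent counts $T_\ell\sim\Poi(tN_\ell)$. If $\sum_\ell T_\ell\ge n_0$, then $n_0$ of these points, chosen in random order, form an i.i.d.\ target sample. Any procedure can thus be simulated from the counts, and coupled to agree with the original unless $\sum_\ell T_\ell<n_0$. If $t>0$ and $tM\ge4n_0$, Chebyshev's inequality gives
\begin{equation}\label{eq:fail}
P\Big(\sum_\ell T_\ell<n_0\Big)\le\frac{tm}{(3tm/4)^2}\le\frac2{tM}.
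\end{equation}

For a single category we drop the index $\ell$. Let $\omega_T(i)=\pi(i)\Poi(T;ti)$ be the joint mass function of $(N,T)$, and put $q_\pm=\{\omega_T(N\pm1)/\omega_T(N)\}^{1/2}$.

\begin{lemma}\label{lem:prior}
For all $t\ge0$ and $r\ge16$, we have $E(q_\pm-1)^2\le C(r^{-2}+t/r)$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Both expectations are at most $\sum_{i,T}(\sqrt{\omega_T(i+1)}-\sqrt{\omega_T(i)})^2$, which is at most
\[
2\sum_i\Big(\sqrt{\pi(i+1)}-\sqrt{\pi(i)}\Big)^2+2\sum_i\pi(i)\sum_T\Big(\sqrt{\Poi(T;ti+t)}-\sqrt{\Poi(T;ti)}\Big)^2 .
\]
The normalizing constant of $\pi$ is of order $r^3$, so the first sum is $O(r^{-2})$. The sum over $T$ equals $2-2\exp\{-t(\sqrt{i+1}-\sqrt i)^2/2\}\le t/(4i)$.
\end{proof}

\subsection{Auxiliary lemma for the lower bound}\label{app:exp}

We construct weight laws that have the same differences between sources but different optimal weights. Let $\xi\in\mathbb R^K$ have independent standard exponential coordinates, with average $\bar\xi$. For $|\epsilon|\le1/(4K)$, let the weight vector of a bin be distributed as
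\begin{equation}\label{eq:exp}
W=\tfrac12(\xi+\bar\xi\one)+\epsilon(\xi^1-\xi^2)\one .
\end{equation}
Each $W^k$ is a convex combination of the coordinates of $\xi$. So it is positive, with mean one and fourth moment at most $24$. The map $\xi\mapsto W$ is the shear $x\mapsto x+\epsilon(x^1-x^2)\one$ followed by $x\mapsto(x+\bar x\one)/2$. Both maps have inverses of norm at most $2$, so $\Sigma^W\succeq I/16$.

For $\beta\in\mathcal B$, the coefficients of $\xi$ in $\beta\tp W$ sum to one. The variance is smallest when they are equal, which gives
\begin{equation}\label{eq:betaeps}
\beta^*(\epsilon)=\one/K-2\epsilon\,(1,-1,0,\dots,0)\tp,\qquad \beta^*(\epsilon)\tp W=\bar\xi,\qquad\sigma_*^2=1/K .
\end{equation}
Let $S_\ell$ and $g_\ell$ be the sums of $W$ and of $\xi$ over the bins of category $\ell$. We reveal $O_\ell=(S_\ell,T_\ell)$ for all $\ell$. This determines the source distributions, since $\PP^k(X=\ell)\propto S_\ell^k$. The pairs $(N_\ell,O_\ell)$ are i.i.d. Write $d_H^2$ for the squared $L^2$-distance between square-root densities, and $\bar g$ for the average of the coordinates of $g$.

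\begin{lemma}\label{lem:exp}
The laws of $O$ under $\epsilon$ and $-\epsilon$ satisfy $d_H^2\le C\epsilon^2\min(1,t+1/r)$. Under each $\epsilon$,
\[
E\big(E[N\mid O]-\bar g\big)^2\le C(1+tr).
\]
\end{lemma}

\begin{proof}
Given $N=i$, the vector $g$ is independent of $T$ and has density $p_i(g)=\prod_k(g^k)^{i-1}e^{-g^k}/(i-1)!$. Put
\[
u_k=\frac{N-1-g^k}{g^k},\qquad V=\sum_ku_k,\qquad\Pi=\prod_k(1+u_k).
\]
Then $V$ is the derivative of $\log p_N$ in the direction $\one$, and $\Pi=p_{N-1}(g)/p_N(g)$. So moving all sources together is nearly the same as changing $N$, which the smooth prior hides.

Let $\|\cdot\|_p$ denote $L^p$-norms conditional on $N$. The moments of the Gamma distribution give $\|u_k\|_4\le\|N-1-g^k\|_8\|1/g^k\|_8\le Cr^{-1/2}$. The $u_k$ are conditionally independent, so $\|\Pi\|_4\le C$ and $\|\Pi-1-V\|_4\le C/r$.

Shifting the index of summation gives
\[
\sum_i\sqrt{\omega_T(i)\omega_T(i-1)}\,p_{i-1}(g)=\sum_i\sqrt{\omega_T(i+1)\omega_T(i)}\,p_i(g).
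\]
Divide by the marginal density $f(g,T)=\sum_i\omega_T(i)p_i(g)$. This yields $E[q_-\Pi\mid g,T]=E[q_+\mid g,T]$, and hence
\begin{equation}\label{eq:parts}
E[V\mid g,T]=E[\zeta\mid g,T],\qquad \zeta=(q_+-1)-(q_--1)\Pi-(\Pi-1-V).
\end{equation}
The variables $q_\pm$ depend only on $(N,T)$. By conditioning on $(N,T)$ and applying Lemma~\ref{lem:prior}, any function $s(g)$ with $\|s\|_4\le s_0$ satisfies
\begin{equation}\label{eq:zeta}
E[s(g)^2\zeta^2]\le Cs_0^2\,(r^{-2}+t/r).
\end{equation}

For the first claim, $S$ is a fixed invertible function of $z=g+\epsilon(g^1-g^2)\one$. The shear has determinant one and preserves $g^1-g^2$. So $(z,T)$ has density $f_\epsilon(z,T)=f(z-\epsilon(z^1-z^2)\one,T)$, where $f$, extended by zero, is continuously differentiable on $\mathbb R^K$. The Fisher information for $\epsilon$ is the constant
\[
\mathcal J=E\big[(g^1-g^2)^2\,E[V\mid g,T]^2\big].
\]
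We have $\|g^1-g^2\|_4\le C\sqrt r$. Jensen's inequality gives $\mathcal J\le C$. Applied after \eqref{eq:parts} and combined with \eqref{eq:zeta}, it also gives $\mathcal J\le C(t+1/r)$. Integrating the derivative of $\sqrt{f_\epsilon}$ from $-\epsilon$ to $\epsilon$ and using the Cauchy--Schwarz inequality gives $d_H^2\le\epsilon^2\mathcal J$.

For the second claim, the identity $g^ku_k=N-1-g^k$ gives
\[
K(N-\bar g)=\bar gV+K+\sum_k(g^k-\bar g)u_k .
\]
The last two terms have bounded second moments. Conditioning on $O$ is the same as conditioning on $(g,T)$. By \eqref{eq:parts} and \eqref{eq:zeta} with $s_0=Cr$, the conditional mean of $\bar gV$ has second moment at most $C(1+tr)$.
\end{proof}

\subsection{Proof of the lower bound}

Take $t=8(n_0+L)/M$. Then $t\ge1/r$ and $\rho L\min(1,t)\le9$. Let $\epsilon^2=c\rho$ with $c$ small, so that $0<\epsilon\le1/(4K)$. By Lemma~\ref{lem:exp}, the laws of $(O_1,\dots,O_L)$ under $\pm\epsilon$ have $d_H^2\le C\epsilon^2L\min(1,t)\le1/4$. Their total variation distance is therefore at most $1/2$.

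By \eqref{eq:betaeps}, the two optimal weight vectors are $\sqrt{32}\,\epsilon$ apart. Under one of the two signs, the simulated estimator thus errs by at least $\sqrt8\,\epsilon$ with probability at least $1/4$. By \eqref{eq:fail}, the simulation fails with probability at most $1/8$. So the original estimator has Bayes risk at least $\epsilon^2=c\rho$, and the same bound holds for some instance in the support of the prior. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\subsection{Proof of the upper bound}

Let $f$ satisfy $|f|\le1$; it may depend on $M$. Since $n_k/m\to\infty$ and $\bar W^k\to1$ in probability,
\begin{equation}\label{eq:lin}
\sqrt m\,(\hat\EE^k[f]-\EE^0[f])=\frac1{\sqrt m}\sum_j(W_j^k-1)\big(\EE^0[f\mid J=j]-\EE^0[f]\big)+o_P(1)=O_P(1).
\end{equation}
Take $f=Y$. Theorem~\ref{thm:beta} gives $\hat\beta-\beta^*=o_P(1)$, so
\[
\sqrt m\,(\hat\theta-\theta^0)=\frac1{\sqrt m}\sum_j({\beta^*}\tp W_j-1)\big(\EE^0[Y\mid J=j]-\theta^0\big)+o_P(1).
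\]
The summands are independent and centered, with bounded fourth moments. By regularity, the normalized sum has variance $m\tau_*^2(1+o(1))$, which is bounded away from zero. Lyapunov's theorem proves (a). \qed

\subsection{Auxiliary lemma for the lower bound}

For the prior of Appendix~\ref{app:prior}, we have $\theta^0=\sum_\ell y_\ell N_\ell/m$. Put $\bar m=L\,E[N]=3Lr/2$, which is of order $M$.

\begin{lemma}\label{lem:post}
Let $L\to\infty$, and let $(N_\ell,O_\ell)$ be i.i.d.\ with $N_\ell\sim\pi$. Suppose that a positive function $\tilde N$ of $O$ satisfies $E[\tilde N-N]=0$ and $E(\tilde N-N)^4\le Cr^2$. Suppose also that $v=E\Var(N\mid O)\ge cr$. Put $\tilde m=\sum_\ell\tilde N_\ell$ and $\bar\theta=\sum_\ell y_\ell E[N_\ell\mid O_\ell]/\tilde m$. Then $m/\bar m\to1$, $\tilde m/\bar m\to1$ and $\theta^0\to0$ in probability, and
\[
\sqrt{\bar m}\,(\theta^0-\bar\theta)=\sqrt{v/E[N]}\;\Xi+o_P(1).
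\]
Here the conditional law of $\Xi$ given $O_1,\dots,O_L$ tends to $N(0,1)$ in Kolmogorov distance, in probability.
\end{lemma}

\begin{proof}
Chebyshev's inequality and $|\sum_\ell y_\ell|\le1$ give $m/\bar m=1+O_P(L^{-1/2})$, $\theta^0=O_P(L^{-1/2})$ and $\tilde m/m=1+O_P(M^{-1/2})$. Hence $\theta^0=\sum_\ell y_\ell N_\ell/\tilde m+o_P(M^{-1/2})$. Since $v\le Cr$, the expansion follows with
\[
\Xi=\frac1{\sqrt{Lv}}\sum_\ell y_\ell\big(N_\ell-E[N_\ell\mid O_\ell]\big).
\]
Given the observations, these summands are independent and centered. Also $E(N-E[N\mid O])^4\le16E(N-\tilde N)^4\le Cv^2$. So the conditional variance of $\Xi$ has mean one and variance $O(1/L)$. The sum of the conditional absolute third moments of its terms has mean $O(L^{-1/2})$. The Berry--Esseen theorem, applied conditionally, completes the proof.
\end{proof}

\subsection{Proof of the lower bound}

Here constants may depend on the bound for $L(n_0+L)/M$. Use the weights \eqref{eq:exp} with parameters $\pm\epsilon$, where $\epsilon=1/(4K)$, and take $t=8(n_0+L)/M$. Then $1/r\le t\le C/L\to0$. By \eqref{eq:fail}, the simulation fails with probability $o(1)$. As the loss is bounded, we may treat $\tilde\theta$ as a function of $O_1,\dots,O_L$ and independent randomization. Let $P_\pm$ be the two laws of these variables.

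By Lemma~\ref{lem:exp}, the Hellinger affinity of $P_+$ and $P_-$ is at least $(1-C/L)^L$. The mass of $\min(P_+,P_-)$ is at least half the squared affinity. So for large $M$ it is at least $2\eta_0$, for some constant $\eta_0>0$.

We apply Lemma~\ref{lem:post} with $\tilde N=S^1$, which given $N$ is a sum of $N$ independent weights. Since $1+tr=o(r)$, Lemma~\ref{lem:exp} gives
\[
v=E(N-\bar g)^2-E\big(E[N\mid O]-\bar g\big)^2=(1+o(1))\,E[N]/K .
\]
Define the two statistics
\[
\theta_\pm=\frac1{\tilde m}\sum_\ell y_\ell\,\beta^*(\pm\epsilon)\tp S_\ell .
\]
Under $P_\pm$, we have $\beta^*(\pm\epsilon)\tp S_\ell=\bar g_\ell$ by \eqref{eq:betaeps}. The variables $E[N_\ell\mid O_\ell]-\bar g_\ell$ are i.i.d.\ with mean zero and variance $o(r)$. Hence $\bar\theta=\theta_\pm+o_P(M^{-1/2})$ under $P_\pm$.

Put $\Lambda_\pm=\sqrt{K\bar m}\,(\tilde\theta-\theta_\pm)$. Since $\tau_*^2=(1-(\theta^0)^2)/(Km)$, Lemma~\ref{lem:post} gives, under the respective sign,
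\[
(\tilde\theta-\theta^0)/\tau_*=(1+o_P(1))\,(\Lambda_\pm-\Xi+o_P(1)).
\]
The Bayes risk for the truncated loss is therefore $E_\pm\psi_A(\Lambda_\pm)+o(1)$, where $\psi_A(x)=E\min\{A,(x-Z)^2\}$ and $Z\sim N(0,1)$. The function $\psi_A$ is even and nondecreasing in $|x|$.

It remains to show that $\Lambda_+$ and $\Lambda_-$ cannot both be small. Their difference does not involve $\tilde\theta$:
\[
\Lambda_+-\Lambda_-=\frac{2\epsilon\sqrt{K\bar m}}{\tilde m}\sum_\ell y_\ell(g_\ell^1-g_\ell^2).
\]
Given the $N_\ell$, the sum consists of $m$ i.i.d.\ Laplace variables of variance $2$. So the difference tends to $N(0,8K\epsilon^2)$ under $P_+$. Choose $x_0>0$ such that $P_+(|\Lambda_+-\Lambda_-|<2x_0)\le\eta_0$ for large $M$. Then $\max(|\Lambda_+|,|\Lambda_-|)\ge x_0$ on a set of mass at least $\eta_0$ under $\min(P_+,P_-)$. Consequently,
\[
E_+\psi_A(\Lambda_+)+E_-\psi_A(\Lambda_-)\ge2\psi_A(0)+\eta_0\big(\psi_A(x_0)-\psi_A(0)\big).
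\]
As $A\to\infty$, the right side tends to $2+\eta_0x_0^2$. Put $\eta=\eta_0x_0^2/4$ and fix $A$ so that it exceeds $2+2\eta$. For each $M$, choose the instance of largest risk in the supports of the two priors. These instances form a regular sequence that satisfies (b). \qed

\section{Proof of Theorem~\ref{thm:ci}}\label{app:ci}

\subsection{Proof of the upper bound}

Let $\rho'=1/L+M^2/(Ln_0(n_0+L))$. By assumption $\rho'\to0$, which forces $n_0\to\infty$ because $L\le M$. By treating $n_0\ge M$ and $n_0<M$ separately, we see that $M/(Ln_0)\le2\rho'$. In particular, Theorem~\ref{thm:est}(a) applies and $\hat\beta-\beta^*=o_P(1)$.

Put $b_1=\mu-\tilde\mu_1^0$ and $b_2=\mu-\hat\mu_2^0$. These vectors are independent of each other and of the sources. By \eqref{eq:shrink}, $E\|b_1\|^2\le CL/(n_0+L)$. By (A3), $E[b_2b_2\tp]\preceq(C/n_0)I$. Hence $E\|b_2\|^2\le CL/n_0$ and $E\ip{b_1}{b_2}^2\le CL/(n_0(n_0+L))$. Lemma~\ref{lem:gram} now gives
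\[
E\Big[1_\Omega\big(\gamma^{-1}\ip{d_1^k+b_1}{d_2^l+b_2}-\Sigma^W_{kl}\big)^2\Big]\le C\Big(\frac1L+\frac M{Ln_0}+\frac{M^2}{Ln_0(n_0+L)}\Big)\le C\rho' .
\]
As $\hat\Psi=\sum_{k,l}\hat\beta_k\hat\beta_l\ip{d_1^k+b_1}{d_2^l+b_2}$, it follows that $\hat\Psi/\gamma=\sigma_*^2+o_P(1)$.

By \eqref{eq:lin}, the sample variance of $Y$ in the first source is $\Var_{\PP^0}(Y)+o_P(1)$, and $\hat\EE^1[\|\phi\|^2]=\EE^0[\|\phi\|^2]+o_P(L)$. Regularity and $\|\mu\|^2\le\kappa$ give $\EE^0[\|\phi\|^2]=\tr G+o(L)$. Since $\gamma=\tr G/m$, we conclude that $\hat\tau/\tau_*\to1$ in probability. The coverage follows from Slutsky's theorem. \qed

\subsection{Auxiliary lemma for the lower bound}

We compare a weak shift with a strong shared shift that produces exactly the same sources. The strong shift is obtained by merging bins.

Fix $\delta\in(0,1/4]$. Let $Q_0$ be the weight law with independent coordinates, each uniform on $\{1-\sqrt\delta,1+\sqrt\delta\}$. To draw from $Q_1$, add either one or two independent $Q_0$-vectors, with equal probability, and multiply by $2/3$. Both laws have mean $\one$. Their covariances are $\delta I$ and $(2\delta/3)I+\one\one\tp/9$, so both satisfy (A2) with a constant that depends on $\delta$.

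Draw $N_\ell\sim\pi$ and $F_\ell=N_\ell+\mathrm{Bin}(N_\ell,1/2)$, independently over $\ell$, and put $\tilde N_\ell=2F_\ell/3$. Consider two priors.
\begin{itemize}
\item Under $P_0$, category $\ell$ has $F_\ell$ bins, the weight law is $Q_0$, and $T_\ell\sim\Poi(t\tilde N_\ell)$.
\item Under $P_1$, category $\ell$ has $N_\ell$ bins, the weight law is $Q_1$, and $T_\ell\sim\Poi(tN_\ell)$. Here $F_\ell$ is the number of $Q_0$-vectors used in the category.
\end{itemize}
All bin counts lie in $[r,4r]$. Under both priors, the total weight of category $\ell$ is a sum of $F_\ell$ independent $Q_0$-vectors, up to a common factor that cancels in $\PP^k$. Hence the sources can be simulated from the $F_\ell$ by the same rule in both cases, with the correct joint law with $\theta^0$. We reveal $O_\ell=(F_\ell,T_\ell)$.

\begin{lemma}\label{lem:merge}
There is an absolute constant $C$ such that, for all $r\ge16$ and $t\in[0,1]$,
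\[
E_1\big(E_1[N\mid O]-\tilde N\big)^2\le C(1+tr).
\]
Moreover, the $\chi^2$-divergence of the law of $O$ under $P_1$ from its law under $P_0$ is at most $C(t/r+t^2)$.
\end{lemma}

\begin{proof}
We work under $P_1$. Given $N=i$, the count $F$ has mass function $p(F\mid i)=2^{-i}\binom i{F-i}$. Define
\[
\lambda_+(i)=F-i,\qquad\lambda_-(i)=2(2i-F)(2i-F-1)/i .
\]
Direct calculation gives $p(F\mid i)\lambda_+(i)=p(F\mid i+1)\lambda_-(i+1)$, also when one of the probabilities is zero. Multiply by $\sqrt{\omega_T(i)\omega_T(i+1)}$ and sum over $i$. With $\lambda_\pm=\lambda_\pm(N)$, we obtain $E[q_+\lambda_+\mid O]=E[q_-\lambda_-\mid O]$, that is,
\[
E[\lambda_--\lambda_+\mid O]=E[(q_+-1)\lambda_+-(q_--1)\lambda_-\mid O].
\]
Since $0\le\lambda_\pm\le4r$, Lemma~\ref{lem:prior} bounds the second moment of the right side by $C(1+tr)$. Let $\Delta=3N-2F=3(N-\tilde N)$. Given $N$, this is a sum of $N$ independent random signs, and
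\[
\lambda_--\lambda_+=\frac32\Delta+\Big(\frac{\Delta^2}{2N}-\frac\Delta N-1\Big).
\]
The bracket has a bounded second moment. This proves the first claim.

For the second claim, note that $F$ has the same law under both priors. Put $Z=(N-\tilde N)/\sqrt{\tilde N}$, and let $Z'$ be a conditionally independent copy of $Z$ given $F$. The identity $\sum_T\Poi(T;x)\Poi(T;x')/\Poi(T;y)=\exp\{(x-y)(x'-y)/y\}$ gives
\[
1+\chi^2=Ee^{tZZ'}\le1+t\,E\big(E[Z\mid F]^2\big)+t^2Ee^{|ZZ'|}.
\]
The first claim with $t=0$, together with $\tilde N\ge2r/3$, gives $E(E[Z\mid F]^2)\le C/r$. Also $Z^2\le\Delta^2/(6N)$. Comparing the even moments of a sum of signs with those of a Gaussian gives
\[
Ee^{|ZZ'|}\le Ee^{Z^2}\le Ee^{\Delta^2/(4N)}\le\sqrt2 .\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

Take $t=4n_0/((1-\alpha)M)$. Since $Ln_0^2/M^2$ is bounded and $L\to\infty$, we have $t\to0$. Let $\mathcal I'$ be the interval simulated from $O_1,\dots,O_L$, and set $\mathcal I'=\{0\}$ if the simulation fails. Failure is impossible if $n_0=0$. Otherwise, by \eqref{eq:fail}, it has probability at most $(1-\alpha)/2$ under $P_1$. The instances of least coverage in the support of $P_1$ form a regular sequence. Therefore
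\[
P_1(\theta^0\in\mathcal I')\ge(1-\alpha)/2-o(1).
\]

Under $P_1$ we have $E(N-\tilde N)^2=E[N]/9$. By Lemma~\ref{lem:merge},
\[
v=E\Var(N\mid O)\ge E[N]/9-C(1+tr).
\]
Here $C$ does not depend on $r_0$. We now fix $r_0$ so large that $v\ge E[N]/16$ for all sufficiently small $t$. Lemma~\ref{lem:post} applies, because $3(N-\tilde N)$ is a sum of $N$ signs. The standard normal density is at most $1/2$, so for every fixed $x>0$,
\[
P_1\big(\theta^0\in\mathcal I',\ \mathrm{length}(\mathcal I')\le x/\sqrt{\bar m}\big)\le2x+o(1).
\]
Take $x=(1-\alpha)/8$, and let $\mathcal E$ be the event that $\mathrm{length}(\mathcal I')>x/\sqrt{\bar m}$. Then $P_1(\mathcal E)\ge(1-\alpha)/4-o(1)$.

By the Cauchy--Schwarz inequality and Lemma~\ref{lem:merge},
\[
P_1(\mathcal E)^2\le P_0(\mathcal E)\exp\{CL(t/r+t^2)\}.
\]
Since $1/r\le L/M$, the exponent is $O(Ln_0(n_0+L)/M^2)$, which is bounded. Hence $\liminf P_0(\mathcal E)\ge\eta$, for some $\eta>0$ that depends on neither $\delta$ nor the procedure.

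On $\mathcal E$ the simulation has not failed. So for each $M$, some instance in the support of $P_0$ satisfies $P(\mathrm{length}(\mathcal I)>x/\sqrt{\bar m})\ge P_0(\mathcal E)$. These instances form a regular sequence, and they have $\tau_*^2\le\delta/(KLr)\le\delta/\bar m$. Choosing $\delta\le(x/A)^2$ proves (b). \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

First let $L$ be a non-random power of two of order $m^{3/4}$. We apply Theorem~\ref{thm:beta}(a) with $M=m$, $n_0=0$ and $D$ in place of $X$. The boxes are disjoint and have volume $1/L$, so the bounded density gives (A3). Up to null sets, their preimages under $h$ are $L$ intervals. Hence $\phi\circ h$ is constant on all but at most $L$ bins. Since $\|\phi\|^2=L$, we get
\[
\tr G\ge L-\|\mu\|^2-L^2/m=(1-o(1))L ,
\]
which gives (A4). Thus $E\|\hat\beta-\beta^*\|^2=O(m^{-1/2})$ for each such $L$.

By \eqref{eq:clt}, $\sqrt m(\hat\EE^1[f]-\hat\EE^2[f])$ has a nondegenerate normal limit, so $\log(\hat m/m)=O_P(1)$. With probability arbitrarily close to one, the selected $L$ is therefore one of a bounded number of non-random powers of two of order $m^{3/4}$. A union bound gives $\hat\beta-\beta^*=O_P(m^{-1/4})$.

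Finally, let $\beta$ be either $\hat\beta$ or $\beta^*$. By \eqref{eq:clt}, the mean of the Hessian at $\theta^0$ converges in each source, and so does the mean of the envelope. Since $\beta\in\mathcal B$ and $\hat\theta^\beta$ is consistent, a Taylor expansion of the first-order condition gives
\[
\hat\theta^\beta-\theta^0=-\big(\EE^0[\partial_\theta^2\mathcal L(\theta^0,D)]+o_P(1)\big)^{-1}\sum_k\beta_k\hat\EE^k[\partial_\theta\mathcal L(\theta^0,D)].
\]
By \eqref{eq:clt}, each sample mean on the right is $O_P(m^{-1/2})$. Subtracting the two expansions gives $\hat\theta^{\hat\beta}-\hat\theta^{\beta^*}=o_P(m^{-1/2})$. \qed

\end{document}
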